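\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Optimal Bit Precision for Vandermonde\\
Measurements of Discrete Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper determines how many accurate bits per measurement are
  needed to reconstruct a sparse \emph{integer} signal from an
  $m \times n$ Vandermonde matrix whose roots are placed optimally on
  the unit circle. For $k$-sparse signals with entries of magnitude at
  most $2^\ell$, the answer is $\Theta(\ell + H/m + \sqrt{H \log n})$,
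  where $H = k(\ell+\log n)$, provided that $k$ and $m\sqrt{k}$ are at
  most $n^{1-\eta}$ for a fixed $\eta>0$. For binary signals and $2k$
  measurements this is $\Theta(\sqrt{k}\log n)$, whereas the known
  guarantee was $O(k \log\frac{n}{k})$. The lower bound holds for all
  roots and all decoders. The upper bound is attained by an explicit,
  polynomially small perturbation of the roots of unity, with a
  deterministic polynomial time decoder that reads $O(k\log n)$ bits in
  total for binary signals. Finally, we show that the unperturbed roots
  of unity are not optimal, and relate their precision to the
  Prouhet--Tarry--Escott problem.
\end{abstract}

\section{Introduction}

In compressed sensing, a $k$-sparse vector $x \in \R^n$ is to be
recovered from $m \ll n$ linear measurements $y = Ax$. The oldest
measurements for this purpose are the power sums
\begin{equation}\label{vander}
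  y_r = \sum_{j=1}^n x_j a_j^r, \qquad r = 0, \ldots, m-1,
\end{equation}
with $|a_j|=1$. Here $A$ is the Vandermonde matrix with \emph{roots}
$a_1,\ldots,a_n$, and $y$ lists the first $m$ Fourier coefficients of a
train of spikes located at the roots. With distinct roots and exact
data, Reed--Solomon decoding recovers $x$ from $m=2k$ measurements
\cite{AT}.

Ardestanizadeh, Cheraghchi and Shokrollahi \cite{ACS} proposed to count
the accurate bits that a decoder needs, along with the measurements. For
the $n$th roots of unity and signals of dynamic range $2^\ell$, they
gave the bound of $O(\ell + k\log\frac nk)$ bits for each of the $2k$
measurements.\footnote{Their proof sketch uses a condition number bound
  that fails for nearby roots. Lagrange interpolation shows that this
  many bits still identify the signal. Our proofs do not rely on
  \cite{ACS}.}
They observed that for binary signals the resulting total,
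$O(k^2\log\frac nk)$, exceeds the information content of the signal by a
factor of $k$.

For real amplitudes the loss is by now understood. The theory of
super-resolution \cite{Donoho,DN,LL,BGY} shows that the worst-case
amplification of noise is a power of $n/m$ with exponent linear in $k$.
The loss can be avoided by leaving the Vandermonde family; see
\cite{SHOFA} for sparse random matrices and \cite{FNS} for matrices
designed for integer signals. For discrete signals and Fourier data,
Levinson and Markel \cite{LM} proved uniqueness theorems and examined
stability numerically, and Levinson and Viviano \cite{LV} studied
lattice methods and their stability. Sarangi et al.\ \cite{SHKP} treated
binary spikes under an autoregressive filter. The estimates of Borwein,
Erd\'elyi and K\'os \cite{BE,BEK} for polynomials with coefficients in
$\{0,\pm1\}$ exploit discreteness but not sparsity. To our knowledge,
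for $2k$ Vandermonde measurements of binary signals with $k\le\sqrt n$,
no choice of roots was known to improve on the order of the bound in
\cite{ACS}.

We ask how much of the factor $k$ is forced by the Vandermonde
structure. That is, if the signal is discrete and the roots may be
chosen freely, what is the least precision that suffices?

Our main result answers this up to a constant factor. For binary signals
with $\max\{k,m\sqrt k\}\le n^{1-\eta}$, the least precision is
\[
  \Theta\big( (k/m + \sqrt{k}\,) \log n \big).
\]
Thus up to about $\sqrt k$ measurements, a Vandermonde matrix can spread
the information in the signal evenly over its rows. Further measurements
in this range improve the precision by at most a constant factor.
Optimal roots can be found within $n^{-c}$ of any prescribed roots, for
any constant $c$, and they admit efficient decoding.

Section~\ref{discrete} explains the idea of the construction and why it
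needs discrete amplitudes. Section~\ref{definition} defines the problem
and states the matching bounds, which are proved in
Sections~\ref{upper} and~\ref{lower}. The latter section also covers
binary signals in the remaining range of $m$ and $k$, up to logarithmic
factors. Section~\ref{comparison} compares the best roots with the roots
of unity. All logarithms are to base $2$.

\section{The Importance of Discreteness}\label{discrete}

It was noted in \cite{ACS} that a single, very precise measurement can
identify a binary signal. We will choose such a measurement so that
successive blocks of its digits appear in successive power sums.

\begin{example}\label{ex}
  Let $p_j$ be the $j$th prime and let $x\in\{0,1\}^n$ be $k$-sparse.
  The denominator of $\alpha := \sum_j x_j/p_j$ reveals the support of
  $x$, and continued fractions recover $\alpha$ from $O(k\log n)$ of its
  bits. Cut these bits into $g$ blocks of length $\log Q$, where $Q$ is
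  a power of two. Block number $r$ consists of the leading bits of
  $Q^r\alpha \bmod 1$. Putting $s_j := Q \bmod p_j$, we have
  \[
    Q^r \alpha \equiv \sum_j \frac{x_j}{p_j}\, s_j^r \pmod 1 .
  \]
  The right side is a weighted power sum, and the $s_j$ are small even
  though $Q$ is huge. For $r<g$ its integer part has only $O(g\log n)$
  bits. Hence each block can be read from $O((g + k/g)\log n)$ leading
  bits of a weighted power sum. The best choice is $g\approx\sqrt k$.
\end{example}

No such gain is possible for real amplitudes, because some of the roots
must cluster. The next lemma is also the basis of our lower bounds.

\begin{lem}\label{cluster}
  Let $A$ be as in \eqref{vander}, $1\le L\le n$ and $d \ge 1$. For some
  $\theta$, there are $L$ roots of the form $a_j=e^{\ii(\theta+\phi_j)}$
  with $|\phi_j|\le \pi L/n$. Their columns lie within
  $\ell_\infty$-distance $(\pi mL/n)^d/d!$ of a real subspace of $\C^m$
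  of dimension at most $d$.
\end{lem}

\begin{IEEEproof}
  The $n$ arcs spanned by $L$ cyclically consecutive roots have total
  length $2\pi(L-1)$. Let $e^{\ii\theta}$ be the midpoint of the
  shortest. By Taylor's theorem,
  \begin{equation}\label{taylor}
    \Big| a_j^r - \sum_{v<d} \frac{\phi_j^v}{v!}\,(\ii r)^v
      e^{\ii r\theta}\Big| \le \frac{(m|\phi_j|)^d}{d!}.
  \end{equation}
  Take the real span of the vectors $((\ii r)^v e^{\ii r\theta})_{r<m}$
  for $0\le v<d$.
\end{IEEEproof}

The following is a form of the usual obstruction to super-resolution
\cite{Donoho,DN}.

\begin{prop}\label{real}
  For $2\le k\le n$ and any roots, there are real $k$-sparse signals
  $x,x'$ with different supports and nonzero entries in $[1,3]$ such
  that $\|Ax-Ax'\|_\infty \le (9m/n)^{k-1}\|Ax\|_\infty$.
\end{prop}

\begin{IEEEproof}
  Apply Lemma~\ref{cluster} with $L=k$ and $d=k-1$. The $k$
  approximating vectors satisfy a real linear relation $h$, which we
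  scale so that $\|h\|_\infty=h_{j_0}=1$. Since
  $k^{k-1}/(k-1)!\le e^{k-1}$ and $\pi e<9$, we get
  $\|Ah\|_\infty\le k(9m/n)^{k-1}$. Let $x'$ equal $2$ at the $k-1$
  chosen positions other than $j_0$, and $0$ elsewhere. Then $x:=x'+h$
  has $\|Ax\|_\infy\ge \sum_j x_j\ge k$.
\end{IEEEproof}

So real signals of dynamic range $3$ already need
$(k-1)\log\frac{n}{9m}$ bits, wherever the roots are placed.

\section{Problem Definition and Main Result}\label{definition}

Let $2\le m\le n$, $1\le k\le n$ and $\ell\ge0$ be integers. Our signals
are the elements of
\[
  X := \{x\in\Z^n : \|x\|_0\le k,\ \|x\|_\infty\le 2^\ell\}.
\]
They have dynamic range at most $2^\ell$, and the case $\ell=0$ includes
the binary signals. We write
\[
  H := k(\ell+\log n),
\]
which is of the order of $\log|X|$ when $k\le n^{1-\eta}$. We use the
fixed-point model of \cite{ACS}, with a non-strict inequality so that
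the zero signal is covered.

\begin{defn}
  We say that \emph{$b$ bits suffice} for $A$ if some decoder returns
  $x$ whenever $x\in X$ and its input $\hat y$ satisfies
  $\|\hat y-Ax\|_\infty\le 2^{-b}\|Ax\|_\infty$.
\end{defn}

\begin{defn}
  The \emph{precision} $b(A)$ is the infimum of all $b$ that suffice
  for $A$. The \emph{optimal precision} $b^*=b^*(n,m,k,\ell)$ is the
  infimum of $b(A)$ over all $m\times n$ Vandermonde matrices with roots
  on the unit circle.
\end{defn}

\begin{thm}\label{main}
  Fix an integer $c\ge1$. For any points $a_1^\circ,\ldots,a_n^\circ$ on
  the unit circle, there are roots $a_j$ on the unit circle with
  $|a_j-a_j^\circ|\le n^{-c}$ for which
  \[
    O\Big(\ell+\frac Hm+\sqrt{H\log n}\Big)
  \]
  bits suffice. The implied constant depends only on $c$. The real parts
  of the $a_j$ are rational. Computing them from approximations of the
  $a_j^\circ$, and decoding, take deterministic time polynomial in $n$
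  and $\ell$.
\end{thm}

\begin{thm}\label{converse}
  Fix $0<\eta<1$. If $n$ is large enough in terms of $\eta$ and
  $\max\{k,m\sqrt k\}\le n^{1-\eta}$, then every $m\times n$ Vandermonde
  matrix with roots on the unit circle satisfies
  \[
    b(A)\ge \frac{\eta}{16}
    \max\Big\{\ell,\ \frac Hm,\ \sqrt{H\log n}\Big\}.
  \]
\end{thm}

\begin{remark}
  All our lower bounds use only nonnegative signals. Hence the results
  for $\ell=0$ remain true if $X$ is restricted to binary signals.
\end{remark}

In the setting of \cite{ACS}, where $m=2k$, the optimal precision for
binary signals is therefore $\Theta(\sqrt k\log n)$ for all
$k\le n^{2/3-\eta}$. Our decoder then reads at most
$2\lceil\sqrt k\,\rceil$ measurements, and so $O(k\log n)$ bits in total.
This removes the factor $k$ noted in \cite{ACS}.

\section{Proof of Theorem~\ref{main}}\label{upper}

We first define the roots and then decode in three steps. Step~1 passes
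from the circle to an interval. Step~2 extracts weighted power sums, as
in Example~\ref{ex}, from the first order effect of a tiny displacement
of the roots. Step~3 recovers the amplitudes one digit at a time. That
step borrows two known ideas: the decoding of Chinese remainder codes by
continued fractions \cite{Mandelbaum,GRS}, and the recovery of a number
from rough values of its geometric multiples modulo $1$, as in phase
estimation \cite{Kitaev}.

The number of blocks $g$ and the number of digits $\mu$ are
\begin{align*}
  g &:= \min\big\{\lfloor m/2\rfloor,\
        \big\lceil\sqrt{H/\log n}\,\big\rceil\big\},\\
  \mu &:= \min\big\{g,\ 1+\lfloor \ell/\log n\rfloor\big\}.
\end{align*}
Put $d:=2g-1\le m-1$. Let $q_j$ be the least power of the $j$th prime
with $q_j^\mu>2^{\ell+1}$, and let $q:=\max_j q_j$. As the $n$th prime is
at most $n^2$,
\begin{equation}\label{qsize}
  \log q\le 2\log n+(\ell+1)/\mu .
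\end{equation}
Let $Q$ be the least power of two with $Q^g\ge q^{2k}$, and set
\begin{gather*}
  K:=k2^\ell,\qquad P:=9q^2n^{2c},\qquad B:=Kd^2P^d,\\
  \delta:=\tfrac14(Q+1)^{-\mu},\qquad \eps:=\delta/(2B),\qquad
  u_j:=q_j^{-\mu}.
\end{gather*}
Choose integers $s_j$ with $|s_j|<P$ and
$|s_j-P\,\mathrm{Re}\,a_j^\circ|\le 2q^2$ such that
\begin{equation}\label{congr}
  s_j\equiv Q+q_j \pmod{q_j^2}.
\end{equation}
This is possible, with room to spare, because the permitted range
contains at least $2q^2-1$ consecutive integers. The roots are
\[
  a_j:=t_j\pm \ii\sqrt{1-t_j^2},\qquad t_j:=\frac{s_j+\eps u_j}{P},
\]
where the sign is that of $\mathrm{Im}\,a_j^\circ$ (either sign if this is
zero). We have $|t_j|\le1$ and
$\Delta:=|t_j-\mathrm{Re}\,a_j^\circ|\le n^{-2c}/3$. Hence
$|a_j-a_j^\circ|^2\le\Delta^2+2\Delta\le n^{-2c}$, as required.

We show that $b:=2\log(1/\eps)$ bits suffice. Since
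$\|Ax\|_\infty\le\|x\|_1\le K$, each $y_r$ is then known within
$K\eps^2$.

{\it Step~1:} For $|a|=1$ and $t=\mathrm{Re}\,a$, expanding
$t^r=2^{-r}(a+a^{-1})^r$ gives
\begin{equation}\label{convex}
  M_r:=\sum_j x_jt_j^r
  = 2^{-r}\sum_{v=0}^r\binom rv \mathrm{Re}\, y_{|r-2v|}.
\end{equation}
This is a convex combination, so the decoder obtains estimates
$\hat M_r$ with $|\hat M_r-M_r|\le K\eps^2$ for $1\le r\le d$.

{\it Step~2:} Define the weighted power sums
$z_r:=\sum_j x_ju_js_j^r$. By Taylor's theorem, for $1\le r\le d$,
\[
  \big|(s_j+\eps u_j)^r-s_j^r-r\eps u_js_j^{r-1}\big|\le d^2P^d\eps^2 .
\]
Multiplying by $x_j$, summing, and including the error from Step~1, we
get
\[
  P^r\hat M_r=\sum_jx_js_j^r+r\eps z_{r-1}+E_r,
  \qquad |E_r|\le 2B\eps^2 .
\]
The first term on the right is an integer. Since
$|r\eps z_{r-1}|\le B\eps$, the other two terms together have magnitude
at most $3B\eps=3\delta/2<1/2$. The decoder therefore finds the integer
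by rounding. After subtracting it and dividing by $r\eps$, it knows each
of $z_0,\ldots,z_{d-1}$ within $2B\eps=\delta$.

{\it Step~3:} The decoder proceeds in rounds $\nu=0,\ldots,\mu-1$. At the
start of round $\nu$ it knows $\bar x_j:=x_j\bmod q_j^\nu$ for all $j$,
which is vacuous for $\nu=0$. Write
\[
  x_j=\bar x_j+q_j^\nu x'_j, \qquad \alpha:=\sum_j x_j'/q_j .
\]
If $x_j=0$ then $x'_j=0$, so the denominator of $\alpha$ is at most
$q^k$. The aim of the round is to find $x_j'\bmod q_j$ for all $j$.

For $0\le r<g$, let $f_r(s):=(s-Q)^{\mu-1-\nu}s^r$. By \eqref{congr},
$s_j-Q=q_jw_j$ with $w_j\equiv1\pmod{q_j}$. Therefore
\begin{equation}\label{key}
\begin{split}
  \sum_j (x_j-\bar x_j)u_jf_r(s_j)
  &=\sum_j\frac{x_j'\,w_j^{\mu-1-\nu}s_j^r}{q_j}\\
  &\equiv Q^r\alpha \pmod 1 .
\end{split}
\end{equation}
The polynomial $f_r$ has degree at most $\mu+g-2\le d-1$, and the
absolute values of its coefficients sum to at most $(Q+1)^{\mu-1}$. So
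Step~2 gives $\sum_jx_ju_jf_r(s_j)$ within
\[
  \gamma:=(Q+1)^{\mu-1}\delta=\frac1{4(Q+1)} .
\]
The terms containing $\bar x_j$ are known exactly. By \eqref{key}, the
decoder thus holds numbers $\beta_0,\ldots,\beta_{g-1}$ such that
$\beta_r$ is within $\gamma$ of $Q^r\alpha$ modulo $1$.

Adding an integer to $\alpha$ affects neither \eqref{key} nor its
denominator, so we may assume $|\beta_0-\alpha|\le\gamma$. Suppose that
$|\beta_r-Q^r\alpha|\le\gamma$. The integer translate of $\beta_{r+1}$
that is within $\gamma$ of $Q^{r+1}\alpha$ is within $(Q+1)\gamma=1/4$ of
$Q\beta_r$. It is therefore the translate nearest to $Q\beta_r$, and the
decoder replaces $\beta_{r+1}$ by it. By induction,
\[
  \Big|\frac{\beta_{g-1}}{Q^{g-1}}-\alpha\Big|<\frac1{4Q^g}
  \le\frac1{4q^{2k}} .
\]
Distinct fractions with denominators at most $q^k$ differ by at least
$q^{-2k}$, so this determines $\alpha$. By Legendre's criterion, $\alpha$
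is found among the continued fraction convergents of
$\beta_{g-1}/Q^{g-1}$.

Let $\Pi:=q_1\cdots q_n$. Then
$\Pi\alpha\equiv x_j'\,\Pi/q_j\pmod{q_j}$, and $\Pi/q_j$ is invertible
modulo $q_j$. This yields $x'_j\bmod q_j$ and completes the round. After
the last round the decoder knows $x_j\bmod q_j^\mu$, which determines
$x_j$ because $q_j^\mu>2^{\ell+1}$.

It remains to bound $b=2\log(2B/\delta)$. The choice of $\mu$ gives
$\mu\log n\le\ell+\log n$ and $g\ell/\mu\le\max\{\ell,g\log n\}$. With
\eqref{qsize}, these imply
\[
  \mu\log q=O(\ell+\log n),\qquad g\log q=O(\ell+g\log n).
\]
Hence $\log B=O(\ell+g\log n)$. Since $\log Q\le1+(2k/g)\log q$, we also
have $\log(1/\delta)=O(g+H/g)$. Altogether,
\[
  b=O(\ell+g\log n+H/g),
\]
which is the claimed bound by the choice of $g$. The construction and the
decoder use polynomially many operations on rationals of polynomial
length. This proves Theorem~\ref{main}.

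\section{A General Lower Bound on Precision}\label{lower}

By Lemma~\ref{cluster}, the measurements of signals supported on a
cluster lie close to a subspace of small dimension. A decoder needs
either enough bits to see the deviation from this subspace, or enough
bits to separate all those signals inside it. The next lemma makes this
precise.

\begin{lem}\label{packing}
  For any roots and all integers $d\ge1$ and $1\le w\le n/k$,
  \[
    4\,b(A)\ge\min\Big\{d\log\frac{dn}{9mkw},\
    \frac{k(\ell+\log w)}{d}\Big\}.
  \]
  Moreover, $4\,b(A)\ge k(\ell+\log w)/(2m)$ and
  $b(A)\ge\max\{1,\ell\}$.
\end{lem}

\begin{IEEEproof}
  Let $e_1,e_2$ be standard basis vectors. The input $A(e_1+e_2)/2$ is
  valid at precision $1$ for both $e_1$ and $e_2$. The input
  $(2^\ell-1)Ae_1$ is valid at precision $\ell$ for both $(2^\ell-1)e_1$
  and $2^\ell e_1$. Hence $b(A)\ge\max\{1,\ell\}$. Now suppose that $b$
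  bits suffice, so that $b+\ell+2\le4b$, and put $\sigma:=2^{-b}$.

  Apply Lemma~\ref{cluster} with $L=kw$, and split the $L$ positions
  into $k$ groups of size $w$. Consider the $(w2^\ell)^k$ signals
  supported on these positions that have exactly one nonzero entry in
  each group, taken from $\{1,\ldots,2^\ell\}$. Each satisfies
  $k\le\|Ax\|_\infty\le k2^\ell$. The vectors $Ax/k$ are more than
  $2\sigma$ apart, since otherwise the midpoint of two measurement
  vectors would be a valid input for both signals.

  Let $\Lambda:=d\log\frac{dn}{9mkw}$. Since $d!\ge(d/e)^d$, each $Ax/k$
  is within $2^{\ell-\Lambda}$ of the subspace in Lemma~\ref{cluster}.
  If $\Lambda\le b+\ell+1$, the first inequality holds. Otherwise we can
  move each vector into the subspace by a shift of norm at most
  $\sigma/2$. The new points are more than $\sigma$ apart and have norm
  at most $2^\ell+\sigma/2$. Comparing the volumes of balls in the
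  subspace gives
  \[
    (w2^\ell)^k\le\Big(\frac{2^\ell+\sigma}{\sigma/2}\Big)^{d}
    \le2^{d(b+\ell+2)}\le 2^{4bd},
  \]
  and the first inequality holds again. The same volume comparison in
  $\C^m$, which has real dimension $2m$, gives the remaining one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{converse}]
  Take $w:=\lceil n^{\eta/2}\rceil$ and
  $d:=\lceil\sqrt{H/\log n}\,\rceil$. For large $n$ we have $w\le n/k$.
  Also $k(\ell+\log w)\ge\eta H/2$ and
  $\sqrt k\le d\le2\sqrt{H/\log n}$. Thus, for large $n$,
  \[
    \frac{dn}{9mkw}\ge\frac{n}{9m\sqrt k\,w}\ge\frac{n^{\eta/2}}{18}
    \ge n^{\eta/4}.
  \]
  Both terms in the minimum of Lemma~\ref{packing} are then at least
  $\frac\eta4\sqrt{H\log n}$. The other parts of the lemma give
  $b(A)\ge\eta H/(16m)$ and $b(A)\ge\ell$.
\end{IEEEproof}

Some restriction on $m\sqrt k$ is necessary, since further measurements
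become useful again once $m\sqrt k$ is well above $n$. The next theorem
covers that range. Its upper bound isolates the last nonzero entry of a
signal, in the manner of \cite{BE,BEK}.

\begin{thm}\label{allranges}
  Let $\ell=0$, $2\le m\le n$ and $k\le n/2$, and put
  $\Psi:=k/m+\min\{\sqrt k,\,n/m\}$. Then $b^*=\Omega(\Psi)$ and
  $b^*=O(\Psi\log^2n)$, with absolute constants.
\end{thm}

\begin{IEEEproof}
  For the lower bound, use Lemma~\ref{packing} with $w=2$ and
  $d=\lceil\max\{\sqrt k,36mk/n\}\rceil$. The first term in the minimum
  is at least $d\ge k/d$, so
  $4b^*\ge\max\{k/d,\,k/(2m)\}=\Omega(\Psi)$.

  Theorem~\ref{main} gives $b^*=O((k/m+\sqrt k)\log n)$. Let
  $D:=\lceil2(n/m)\log^2(8k)\rceil$. If $D\ge m$, then
  $\sqrt k\le\sqrt n\le2(n/m)\log(8k)$, and the upper bound follows. It
  remains to show that $b^*=O(D+\log m)$ when $D<m$.

  Take $a_j:=e^{\ii\pi j/n}$ and $N:=\lfloor(m-1)/D\rfloor$, so that
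  $m/(4D)\le N\le n/2$. The odd function
  $G(\theta):=\sum_{r=1}^N\sin(r\theta)/r$ satisfies $0<G<2$ on
  $(0,\pi)$ \cite{Jackson,Gronwall}. Also $G(\pi/n)\ge2N/n$, because
  $\sin(\pi r/n)\ge 2r/n$ for $r\le n/2$.

  Let $h\ne0$ be a difference of two signals and let $j_0$ be its last
  nonzero position. With $T_D$ the Chebyshev polynomial, put
  \[
    f(\theta):=T_D\big(1+G(\theta-\pi(j_0-1)/n)\big).
  \]
  Then $|f(\pi j/n)|\le1$ for $1\le j<j_0$. For $0\le u\le1$ we have
  $T_D(1+u)\ge\frac12(1+\sqrt u)^D\ge2^{D\sqrt u-1}$. Taking $u=2N/n$
  gives
  \[
    f(\pi j_0/n)\ge2^{\sqrt{Dm/(2n)}-1}\ge4k .
  \]
  Since $|h_{j_0}|\ge1$ and $\|h\|_1\le2k$, we get
  $|\sum_jh_jf(\pi j/n)|\ge2k$.

  On the other hand, $f$ is a trigonometric polynomial of degree below
  $m$ whose coefficients are bounded by $\max|f|\le T_D(3)\le6^D$. As
  $h$ is real, the same sum is at most $2m6^D\|Ah\|_\infty$. So
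  $\|Ah\|_\infty\ge k/(m6^D)$. Two signals with a common valid input
  have $\|Ah\|_\infty\le2k2^{-b}$, and hence $b(A)\le\log(2m6^D)$.
\end{IEEEproof}

For $m=2k$, the optimal precision for binary signals is thus
$\min\{\sqrt k,n/k\}$ up to logarithmic factors. It peaks near
$k=n^{2/3}$ and is $O(n^{1/3}\log^2n)$ at every sparsity, whereas
$k\log\frac nk$ reaches order $n$.

\section{Comparison with the Roots of Unity}\label{comparison}

Let $F$ be the $2k\times n$ matrix of \cite{ACS}, with
$a_j=e^{2\pi\ii j/n}$. We now show that moving these roots gives a real
gain. This requires sharper constants, which we obtain from random roots
and the following theorem of Arkhipov, Karatsuba and Chubarikov.

\begin{thm}[\cite{AKC}]\label{akc}
  The function
  \[
    J(\xi):=\int_0^1e^{2\pi\ii(\xi_1t+\cdots+\xi_dt^d)}\,dt
  \]
  belongs to $L^s(\R^d)$ whenever $s>\frac{d(d+1)}2+1$.
\end{thm}

\begin{thm}\label{constants}
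  Let $\ell=0$ and $m=2k$. If $n$ is large enough in terms of $k$, then
  \begin{gather*}
    \big(\sqrt{k/2}-1\big)\log n\le b^*\le\big(\sqrt k+5\big)\log n,\\
    b(F)\ge\big(\sqrt{2k}-1\big)\log n .
  \end{gather*}
\end{thm}

\begin{IEEEproof}
  Implied constants in this proof depend on $k$. For the upper bound,
  take roots whose real parts $t_j$ are independent and uniform in
  $[0,1]$. Let $h$ be a difference of two signals, with $s$ nonzero
  entries, $1\le s\le2k$. There are $O(n^s)$ such $h$. If $s\le2$ put
  $d:=1$, and otherwise let $d$ be the largest integer with
  $d(d+1)/2+1<s$. In both cases $1\le d<2k$, $d^2\le 2s$ and
  $s\le(d^2+3d+4)/2$. Therefore $s/d\le\sqrt k+7/2$.

  The random vector $(\sum_jh_jt_j^r)_{1\le r\le d}$ has a density
  bounded by $O(1)$. This is immediate for $s\le2$. For $s\ge3$ its
  characteristic function $\prod_{j:h_j\ne0}J(h_j\xi)$ is integrable, by
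  H\"older's inequality and Theorem~\ref{akc}. By \eqref{convex}, it
  follows that
  \[
    \Pr[\|Ah\|_\infty\le\tau]=O(\tau^d).
  \]
  For $\tau:=n^{-\sqrt k-4}$ we have $n^s\tau^d\le n^{-1/2}$. By a union
  bound, some roots satisfy $\|Ah\|_\infty>\tau$ for all $h$. For these,
  $\log(2k/\tau)$ bits suffice.

  For the lower bounds, let $d$ now be the largest integer with
  $d(d-1)/2<k$, so that $d\ge\sqrt{2k}-1/2$. Given any roots, apply
  Lemma~\ref{cluster} with $L=\lfloor\sqrt n\rfloor$, so that
  $|\phi_j|\le\rho:=\pi/\sqrt n$. For each $k$-subset $S$ of these
  positions and each $1\le v<d$, round $\sum_{j\in S}\phi_j^v$ down to a
  multiple of $\rho^d$. There are $\Omega(n^{k/2})$ subsets but only
  \[
    O\Big(\prod_{v=1}^{d-1}\rho^{v-d}\Big)=O(n^{d(d-1)/4})
  \]
  outcomes, so two subsets have the same outcome. By \eqref{taylor},
  their measurements differ by $O(\rho^d)$. Hence
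  $b(A)\ge\frac d2\log n-O(1)$.

  For $F$ we use the classical pigeonhole argument for equal power sums
  \cite{BI}. The $k$-subsets $S$ of $\{1,\ldots,L\}$ give
  $O(L^{d(d-1)/2})$ vectors $(\sum_{j\in S}j^v)_{1\le v<d}$. For some $L$
  depending only on $k$, this is fewer than $\binom Lk$, and two subsets
  give the same vector. By \eqref{taylor} with $\theta=0$ and
  $\phi_j=2\pi j/n$, their measurements differ by $O(n^{-d})$. Hence
  $b(F)\ge d\log n-O(1)$.
\end{IEEEproof}

Thus, as $n$ and then $k$ grow, the roots of unity need at least
$\sqrt2-o(1)$ times the optimal precision. The true loss may be much
larger. The last argument gives $b(F)\ge d\log n-O_k(1)$ whenever two
different sets of $k$ integers have equal power sums of all degrees below
$d$. Finding such sets is the Prouhet--Tarry--Escott problem \cite{BI},
here without repeated elements. Solutions with $d=k$ are known for
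several small $k$. Whenever one exists, $F$ needs $k\log n-O_k(1)$ bits,
while a perturbation of its roots by $n^{-c}$ needs only
$O(\sqrt k\log n)$. We leave open the order of $b(F)$, and the leading
constant of $b^*$, which Theorem~\ref{constants} places between
$1/\sqrt2$ and $1$.

\end{document}
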